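# Exact Learning Rates of Random Features for Dependent Data across the $L^p$ Scale of τ-Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features (RFs) make kernel ridge regression (KRR) feasible on large samples. For dependent samples, Wang, Bing, He and Wang (2024) bounded the error of this method under a uniform ($L^\infty$) form of τ-mixing. They asked whether their slow rate for polynomially decaying coefficients is inherent. This paper weakens their hypothesis, improves their rate and answers the question. We measure τ-mixing in $L^p$ for any $p\in[1,\infty]$, so that $p=1$ gives the original coefficient of Dedecker and Prieur. For coefficients of order $k^{-\gamma}$, input dimension $d$, regularity $r$ and capacity $\alpha\le d/(d+2)$, we prove that the minimax squared error is $n^{-2r/s+o(1)}$, where
$$s=\max\Big\{\tfrac{2r+1}{2\gamma},\ \tfrac{(2r+1)(1+q)}2,\ 2r+q,\ 2r+\alpha+q\big(1-\tfrac{(d+2)\alpha}{d}\big)\Big\},\qquad q=\tfrac1{\gamma\min\{p,2\}},$$
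and that KRR with RFs attains it. Outside explicit critical values of $(p,\gamma)$, our upper and lower bounds agree up to a constant factor. We also find the exact rate under exponential decay.

## 1. Introduction

KRR is statistically optimal for independent data (Caponnetto & De Vito, 2007), but it requires solving a linear system as large as the sample. Random features (Rahimi & Recht, 2007) replace this system by a much smaller one. Rudi & Rosasco (2017) showed that the resulting estimator, KRR-RF, keeps the optimal squared error $n^{-2r/(2r+\alpha)}$.

Wang et al. (2024) extended the analysis to τ-mixing data. When the coefficients decay like $k^{-\gamma}$, their Theorem 4.3 gives the rate
$$n^{-2r/s_0},\qquad s_0=2r+\alpha+\frac{2r+1}{2\gamma}.\tag{1}$$
Two issues remain. First, they left open whether (1) can be improved. Second, their coefficient is an essential supremum over the past, so it requires every history to be forgotten at the same speed. The coefficient of Dedecker & Prieur (2004) averages over the past, and it is this weaker coefficient that strong mixing controls.

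We therefore ask: *what is the best possible rate under each form of τ-mixing, and does KRR-RF reach it?*

### 1.1. Contributions

Theorem 4.1 bounds the error of the unmodified KRR-RF estimator under $L^p$ τ-mixing. For $p=\infty$, the setting of Wang et al. (2024), it improves (1) by a power of $n$ for all $\gamma,d,r,\alpha$. It improves (1) under the weaker hypotheses $p<\infty$ too, except that the exponents tie at $(p,r,\alpha)=(1,\frac12,0)$. It needs no more features than Rudi & Rosasco (2017) use for independent data.

Theorem 4.2 gives a matching lower bound for all estimators, in every fixed dimension. Thus the exponent is the same for all $p\ge2$, while for $p<2$ an additional regime appears. Corollary 4.3 shows that the lower bound persists for a single process that does not change with $n$.

The main new tool is Lemma B.3. It bounds the second moment of a conditional mean of whitened features by a dimension-dependent power of the Wasserstein distance.

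### 1.2. Related Works

**Random Features.** Our treatment of the approximation error follows Rudi & Rosasco (2017). Wang (2026) extends their theory to misspecified targets and heavy-tailed noise, for independent data.

**Learning with Dependent Data.** The exponent (1) first appeared for full kernel methods in Blanchard & Zadorozhnyi (2019). Their Bernstein inequality underlies both the Nyström analysis of Sun et al. (2022) and Wang et al. (2024), which is the work closest to ours. The independent-data rate is known under further structure, such as martingale noise with hypercontractivity (Ziemann & Tu, 2022) or contraction in a kernel-induced geometry (Kachaiev et al., 2026). We assume neither. Deb & Mukherjee (2024) study the trade-off between dependence and complexity under β-mixing.

## 2. Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and give $\mathcal Z=\mathcal X\times[-U,U]$ the Euclidean metric. We observe the first $n$ terms of a stationary process $Z_i=(X_i,Y_i)\in\mathcal Z$ with marginal law $\rho$. The target is $f_\rho(x)=E[Y_1\mid X_1=x]$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2(\rho_X)$. As in Wang et al. (2024), the noise may be serially dependent.

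### 2.1. Kernel Ridge Regression

For a kernel $K$, KRR minimizes $n^{-1}\sum_i(f(X_i)-Y_i)^2+\lambda\|f\|_K^2$. Let $L_K$ be the integral operator of $K$ on $L^2(\rho_X)$, and put $\mathcal N(\lambda)=\operatorname{Tr}((L_K+\lambda I)^{-1}L_K)$.

**Assumption 2.1** (Capacity condition). For some $\alpha\in[0,1]$, $\mathcal N(\lambda)\le c_0\lambda^{-\alpha}$ on $(0,1]$.

**Assumption 2.2** (Regularity condition). For some $r\in[1/2,1]$, $f_\rho=L_K^rg$ with $\|g\|_\rho\le R$.

### 2.2. Random Feature Mapping

Suppose $K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega)$, where $|\psi|\le\kappa$ and $\psi$ is differentiable in $x$. Draw $\omega_1,\dots,\omega_M$ from $\pi$, independently of each other and of the data. With $\phi_M(x)=M^{-1/2}(\psi(x,\omega_j))_{j\le M}$, the KRR-RF estimator is
$$\widehat f_{M,\lambda}=\phi_M^\top\widehat\theta,\qquad \widehat\theta=(\widehat C_M+\lambda I)^{-1}\frac1n\sum_{i=1}^n\phi_M(X_i)Y_i,\qquad \widehat C_M=\frac1n\sum_{i=1}^n\phi_M(X_i)\phi_M(X_i)^\top .$$

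**Assumption 2.3** (Gradient condition). The variable $T(\omega)=\sup_x\|\partial_x\psi(x,\omega)\|^2/d$ satisfies $\mathbb P(T>t)\le a_0e^{-a_1t}$ for $t>0$.

**Assumption 2.4** (Compatibility condition). For some $\beta\in[\alpha,1]$ and all $\lambda\in(0,1]$,
$$\mathcal N_\infty(\lambda):=\sup_\omega\|(L_K+\lambda I)^{-1/2}\psi(\cdot,\omega)\|_\rho^2\le c_1\lambda^{-\beta}.$$

These are the assumptions of Wang et al. (2024). The last one always holds with $\beta=1$ and $c_1=\kappa^2$. Put
$$\alpha_d=\frac d{d+2}.$$
By Lemma B.1, Assumption 2.3 implies Assumption 2.1 with exponent $\alpha_d$. We therefore take $\alpha\le\alpha_d$ throughout, without loss of generality.

## 3. Learning with Dependent Data

Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, with $\mathcal F_0$ trivial. Let $W_1$ be the Wasserstein distance on $\mathcal Z$.

**Definition 3.1** (cf. Dedecker et al., 2007). For $p\in[1,\infty]$ and $k\ge1$,
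$$\tau_p(k)=\sup_{i\ge1}\big\|W_1\big(\mathrm{Law}(Z_{i+k}\mid\mathcal F_i),\rho\big)\big\|_{L^p}.$$

By Kantorovich duality, $\tau_\infty$ is the coefficient of Blanchard & Zadorozhnyi (2019) and Wang et al. (2024), with 1-Lipschitz test functions. The coefficients increase with $p$, and $\tau_1$ is at most $\operatorname{diam}\mathcal Z$ times the β-mixing coefficient. Finite $p$ allows rare histories whose influence lasts a long time.

We assume $\tau_p\le\bar\tau$ for one of two profiles with positive constants.

(i) **Exponential decay:** $\bar\tau(k)=b_0\exp(-(b_1k)^{\gamma_0})$.

(ii) **Polynomial decay:** $\bar\tau(k)=b_2k^{-\gamma}$.

Let $\mathfrak P$ be the class of all feature representations and processes that satisfy Section 2 and $\tau_p\le\bar\tau$, with $\mathcal X$ and all parameters fixed. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\mathcal X$ and these parameters.

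## 4. Theoretical Analysis

The rate will be $\lambda_n^{2r}$, where $\lambda_n=(\ell_n/n)^{1/s}$ is defined as follows. Write $\bar p=\min\{p,2\}$.

Under exponential decay, $s=2r+\alpha$. We set $\ell_n=(\log n)^{1/\gamma_0}$ if $\alpha<\alpha_d$, and $\ell_n=1$ if $\alpha=\alpha_d$.

Under polynomial decay, put $q=1/(\gamma\bar p)$. Then $s$ is the largest of the following four numbers.

| Exponent | Range in which it is largest |
|---|---|
| $s_1=(r+\frac12)/\gamma$ | $\gamma\le1-1/\bar p$ |
| $s_2=(r+\frac12)(1+q)$ | $1-1/\bar p\le\gamma\le1/\bar p$ |
| $s_3=2r+q$ | $1/\bar p\le\gamma\le(1+2/d)/\bar p$ |
| $s_4=2r+\alpha+q(1-\alpha/\alpha_d)$ | $\gamma\ge(1+2/d)/\bar p$ |

The last two ranges are $\alpha_d\le q\le1$ and $q\le\alpha_d$. We set $\ell_n=(\log n)^{1-q}$ if $p>2$, $\alpha>0$ and $\alpha_d<q<1$. Otherwise $\ell_n=1$.

We call a polynomial profile *critical* if $p=2$ or if $\gamma$ is one of the three breakpoints in the table.

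### 4.1. Main Results

Put $\varsigma=(2r-1)(1+\alpha)+(2-2r)\beta$. Let $\Theta_\delta=\log(e/\delta)$ if $p=\infty$, and $\Theta_\delta=\delta^{-2}$ otherwise.

**Theorem 4.1.** *Suppose the profile is exponential, or polynomial and not critical. Let $\delta\in(0,1)$. Take $\lambda=\lambda_n$ if $r>1/2$, and $\lambda=\Theta_\delta\lambda_n$ if $r=1/2$. If*
$$M\ge C\lambda_n^{-\varsigma}\log(n/\delta)$$
*and $n\ge n_0(\delta)$, then for every member of $\mathfrak P$, with probability at least $1-\delta$,*
$$\|\widehat f_{M,\lambda}-f_\rho\|_\rho^2\le C\,\Theta_\delta\,\lambda_n^{2r}.$$

A critical class lies inside the noncritical class obtained by lowering $\gamma$ slightly, and also $p$ if $p=2$. Since $s$ is continuous, KRR-RF attains $n^{-2r/s+\varepsilon}$ on a critical class for every $\varepsilon>0$.

When $r=1/2$, the choice $\lambda=\lambda_n$ also works, with $\Theta_\delta^3$ in place of $\Theta_\delta$. Since $\lambda_n\ge n^{-1/(2r+\alpha)}$, the required order of $M$ never exceeds that of Rudi & Rosasco (2017).

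### 4.2. Matching Lower Bounds

Here we assume that $\mathcal X$ has nonempty interior and that $a_0,c_0,c_1\ge2$. Critical profiles are allowed.

**Theorem 4.2.** *For every large $n$ there are a feature representation and a marginal $\rho_X$ with the following property. For every estimator $\widehat f_n$, possibly randomized and knowing both, some member of $\mathfrak P$ with this representation and marginal satisfies*
$$\mathbb P\big(\|\widehat f_n-f_\rho\|_\rho^2\ge c\lambda_n^{2r}\big)\ge1/8.$$

**Corollary 4.3.** *Let $\alpha>0$ and $\varepsilon_n\to0$. There are one feature representation and one marginal $\rho_X$ with the following property. For every sequence of estimators, a single member of $\mathfrak P$ with this representation and marginal satisfies*
$$\limsup_{n\to\infty}\mathbb P\big(\|\widehat f_n-f_\rho\|_\rho^2\ge\varepsilon_n\lambda_n^{2r}\big)\ge1/8.$$

In particular, polynomial decay preserves the independent-data exponent if and only if $\alpha=\alpha_d$ and $\gamma\ge(1+2/d)/\bar p$.

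## 5. Discussions and Conclusion

### 5.1. Comparison to Wang et al. (2024)

(i) **Polynomial decay.** Since $q\le1/\gamma$ and $r\ge1/2$, each $s_i$ is at most $s_0$. Equality requires $(p,r,\alpha)=(1,\frac12,0)$. For example, let $d=1$, $r=1/2$, $\alpha=1/3$ and $\gamma=2$. Then (1) is $n^{-6/11}$. The exact rate is $n^{-3/4}$ under the same hypothesis, and $n^{-2/3}$ when only $\tau_1$ is controlled.

(ii) **Exponential decay.** For $p=\infty$ and $\alpha<\alpha_d$, our rate is the one Sun et al. (2022) obtained for Nyström regularization. The additions here are finite $p$, the case $\alpha=\alpha_d$ and the lower bound. Theorem 4.2 of Wang et al. (2024) is printed with half our power of $\log n$. Corollary 4.3 shows that this smaller power cannot hold for $0<\alpha<\alpha_d$. Their equation (13) gives the effective sample size $n(\log n)^{-1/\gamma_0}$, but their Appendix D.4 substitutes $n(\log n)^{-1/(2\gamma_0)}$.

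(iii) **Method.** Their argument thins the sample at a single lag. We treat every dyadic lag separately and bound its contribution by Lemma B.3.

### 5.2. Conclusion and future work

Part of the loss in (1) comes from the analysis and part is inherent. The exponent $s$ separates the two for every $p$ and $d$.

We have not determined the subpolynomial factors for critical profiles. The tuning of $\lambda$ uses the class parameters, and we do not claim that the number of features is minimal. The lower bounds are worst-case over kernels and designs, so a particular kernel and design may allow a faster rate.

# Appendix

Section A reduces the error to two empirical averages, and Section B controls them. Section C proves the main results. Section D states the standard inequalities used.

## A. Operators and Error Decomposition

Define $S_M:\mathbb R^M\to L^2(\rho_X)$ by $S_M\theta=\phi_M^\top\theta$. Put $C_M=S_M^\top S_M$ and $L_M=S_MS_M^\top$. A further subscript $\lambda$ means that $\lambda I$ is added. Let
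$$\bar\theta=C_{M,\lambda}^{-1}S_M^\top f_\rho,\qquad\bar f=S_M\bar\theta=L_ML_{M,\lambda}^{-1}f_\rho,\qquad\zeta(x)=C_{M,\lambda}^{-1/2}\phi_M(x).$$
For a scalar or vector function $\epsilon$ on $\mathcal Z$, define
$$\xi(z)=\zeta(x)\epsilon(z)^\top-\int\zeta\epsilon^\top d\rho,\qquad\mathcal E(\epsilon)=\Big\|\frac1n\sum_{i=1}^n\xi(Z_i)\Big\|.$$
Values of $\xi$ always carry the Frobenius norm. Write $\mathcal E_1=\mathcal E(y-\bar f(x))$ and $\mathcal E_2=\mathcal E(\phi_M(x))$.

The next lemma plays the role of the second-order decomposition of Lin et al. (2017).

**Lemma A.1.** $\|\widehat f_{M,\lambda}-f_\rho\|_\rho\le\mathcal E_1(2+\mathcal E_2^2/\lambda)+\|\bar f-f_\rho\|_\rho$.

*Proof.* Let $h=\widehat\theta-\bar\theta$ and $t=\|C_{M,\lambda}^{1/2}h\|$, so that $\|\widehat f_{M,\lambda}-\bar f\|_\rho\le t$. We have
$$\widehat C_{M,\lambda}h=\frac1n\sum_i\phi_M(X_i)(Y_i-\bar f(X_i))-\lambda\bar\theta,\qquad\lambda\bar\theta=\int\phi_M\,(y-\bar f)\,d\rho.$$
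Hence $\lambda\|h\|^2\le h^\top\widehat C_{M,\lambda}h\le\mathcal E_1t$. Also
$$t^2=h^\top\widehat C_{M,\lambda}h+h^\top(C_M-\widehat C_M)h\le\mathcal E_1t+\mathcal E_2t\|h\|.$$
Thus $t\le\mathcal E_1+\mathcal E_2\sqrt{\mathcal E_1t/\lambda}\le\mathcal E_1+t/2+\mathcal E_1\mathcal E_2^2/(2\lambda)$. □

## B. Technical Lemmas

**Lemma B.1.** *Assumption 2.3 implies $\mathcal N(\lambda)\lesssim\lambda^{-\alpha_d}$ on $(0,1]$.*

*Proof.* Partition $\mathcal X$ into $O(h^{-d})$ cells of diameter at most $h\le1$. Let $\Pi$ project $L^2(\rho_X)$ onto the functions that are constant on cells. Since $L_KL_{K,\lambda}^{-1}$ is dominated by both $I$ and $L_K/\lambda$,
$$\mathcal N(\lambda)\le\operatorname{rank}\Pi+\lambda^{-1}E_\omega\|(I-\Pi)\psi(\cdot,\omega)\|_\rho^2\lesssim h^{-d}+h^2/\lambda.$$
Take $h=\lambda^{1/(d+2)}$. □

The next lemma is essentially due to Rudi & Rosasco (2017), with the Lipschitz bound from Wang et al. (2024). We prove it to obtain constants that are uniform over $\mathfrak P$.

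**Lemma B.2.** *Let $\lambda\in(0,1]$, $\ell=\log(2/(\lambda\delta))$ and $M\ge C\lambda^{-\varsigma}\ell$. With probability at least $1-\delta/2$,*
$$\operatorname{Lip}(\phi_M)\lesssim1,\qquad\|\bar\theta\|\lesssim1,\qquad\int\|\zeta\|^2d\rho_X\lesssim\lambda^{-\alpha},\qquad\|\bar f-f_\rho\|_\rho\lesssim\lambda^r.$$

*Proof.* By convexity of $\mathcal X$, $\operatorname{Lip}(\phi_M)^2\le dM^{-1}\sum_jT(\omega_j)$. Since $Ee^{a_1T/2}\le1+a_0$, Chernoff's bound gives the first claim with probability at least $1-e^{-M}$.

Put $\psi_j=\psi(\cdot,\omega_j)$, $u_j=L_{K,\lambda}^{-1/2}\psi_j$ and $D=L_{K,\lambda}^{-1/2}(L_K-L_M)$. Then $\|u_j\|^2\le c_1\lambda^{-\beta}$ and $E\|u_j\|^2=\mathcal N(\lambda)$.

Apply Lemma D.1(a) to $\|u_j\|^2$ and to the Hilbert–Schmidt operators $u_j\otimes\psi_j$. Apply Lemma D.1(b) to the centered $u_j\otimes u_j$, with $S=c_1\lambda^{-\beta}(L_KL_{K,\lambda}^{-1}+u\otimes u)$ for any unit vector $u$. This choice has $\operatorname{Tr}S/\|S\|\le1+\mathcal N(\lambda)$. Because $\varsigma\ge\beta$, with probability at least $1-\delta/4$,
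$$\frac1M\sum_j\|u_j\|^2\lesssim\lambda^{-\alpha},\qquad\|D\|\lesssim\sqrt{\frac{\lambda^{-\alpha}\ell}M},\qquad\|DL_{K,\lambda}^{-1/2}\|\le C'\sqrt{\frac{\lambda^{-\beta}\ell}M}\le\frac12.$$
On this event $L_{M,\lambda}^{-1}\preceq2L_{K,\lambda}^{-1}$. Hence $\|\bar\theta\|\le\|L_{M,\lambda}^{-1/2}f_\rho\|_\rho\le\sqrt2\kappa^{2r-1}R$, and
$$\int\|\zeta\|^2d\rho_X=\operatorname{Tr}(L_{M,\lambda}^{-1}L_M)\le\frac2M\sum_j\|u_j\|^2.$$
Finally, the resolvent identity gives
$$f_\rho-\bar f=\lambda L_{K,\lambda}^{-1}f_\rho+\lambda L_{M,\lambda}^{-1}L_{K,\lambda}^{1/2}DL_{K,\lambda}^{-1}f_\rho .$$
Its norm is at most $R\lambda^r+R\sqrt{2\lambda}\,\|DL_{K,\lambda}^{r-1}\|$. By Lemma D.2,
$$\|DL_{K,\lambda}^{r-1}\|\le\|D\|^{2r-1}\|DL_{K,\lambda}^{-1/2}\|^{2-2r}\lesssim\lambda^{r-1/2}.\qquad\square$$

For the rest of this section, $\zeta$ and $\epsilon$ are deterministic, and $\Lambda,N\ge1$ satisfy
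$$\int\zeta\zeta^\top d\rho_X\preceq I,\quad\int\|\zeta\|^2d\rho_X\le N,\quad\|\zeta\|_\infty,\operatorname{Lip}(\zeta)\le\Lambda,\quad\|\epsilon\|_\infty,\operatorname{Lip}(\epsilon)\le1.\tag{2}$$
Then $\|\xi\|_\infty\le2\Lambda$, $\operatorname{Lip}(\xi)\le2\Lambda$ and $\int\|\xi\|^2d\rho\le N$. For a probability measure $\nu$ on $\mathcal Z$, put $\Phi(\nu)=\|\int\xi\,d\nu\|$. Note that $\Phi(\rho)=0$ and that $\Phi$ is $2\Lambda$-Lipschitz for $W_1$.

**Lemma B.3** (Transport bound). *Let $\nu$ be a random probability measure with $E\nu=\rho$. Let $t>0$ and $P\in(0,1]$. Let $\mathcal A$ be an event of probability at most $P$ on which $W_1(\nu,\rho)\le t$. Put $w=P\Lambda^2t^2$ and $\ell=\log(e+\min\{Nw^{-\alpha_d},1/t\})$. Then*
$$E[\Phi(\nu)^21_{\mathcal A}]\lesssim\min\{w,\ N,\ w^{\alpha_d}\ell^{1-\alpha_d}\}.$$

*Proof.* The first bound follows from $\Phi\le2\Lambda t$ on $\mathcal A$, and the second from Jensen's inequality. For the third we may therefore assume $w\ge1$.

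*Step 1: reduction to scalar functions.* Let $\mathcal G$ consist of the functions $g(x)=\|F^\top\zeta(x)\|$, where $F$ is a matrix of Frobenius norm at most one. By (2), each $g\in\mathcal G$ satisfies
$$\int g^2d\rho_X\le1,\qquad\operatorname{Lip}(g)\le\Lambda,\qquad g\le G:=\|\zeta\|.$$
Since $|\langle F,\zeta\epsilon^\top\rangle|\le g$, we have $\Phi(\nu)\le1+\sup_{\mathcal G}\int g\,d\nu_X$.

Fix $1\le y\le\Lambda t$, and put $u=\Lambda t/y\ge1$. For every integer $J\ge0$,
$$g\le y+\sum_{0\le j<J}2^jy\,1\{g>2^jy\}+G\,1\{G>2^Jy\}.\tag{3}$$

*Step 2: one partition for each level.* Tile $\mathbb R^d$ by cubes of diameter $h_j=2^jy/(2\Lambda)=2^jt/(2u)$. Let $\mathcal Q_j$ be the cubes of positive $\rho_X$-mass. Almost surely, $\nu_X$ is carried by these cubes. Let $Q^+$ be the closed $2^jt$-neighborhood of $Q$, and set
$$m_Q=\min\{\nu_X(Q),\rho_X(Q^+)\},\qquad\chi_j^2=\sum_{Q\in\mathcal Q_j}\frac{m_Q^2}{\rho_X(Q)}.$$
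We have $m_Q^2\le\nu_X(Q)\rho_X(Q^+)$, and each point lies in $O(u^d)$ of the sets $Q^+$. Therefore
$$E\chi_j^2\le\sum_{Q\in\mathcal Q_j}\rho_X(Q^+)\lesssim\min\{u^d,|\mathcal Q_j|\}.\tag{4}$$

*Step 3: a bound valid for all $g$.* Fix an outcome in $\mathcal A$. Choose a coupling $\varpi$ of $\nu_X$ and $\rho_X$ with $\int\|x'-x\|d\varpi\le t$. The pairs with $x'\in Q$ and $\|x'-x\|\le2^jt$ have mass at most $m_Q$. If $Q$ meets $\{g>2^jy\}$, then $g>2^{j-1}y$ on $Q\cap\mathcal X$. Summing over these cubes and using Cauchy–Schwarz,
$$\nu_X(g>2^jy)\le\rho_X(g>2^{j-1}y)^{1/2}\chi_j+\varpi(\|x'-x\|>2^jt).$$
Summing geometric series under the integral sign gives
$$\sum_j2^jy\,\varpi(\|x'-x\|>2^jt)\le2y,\qquad\sum_j4^jy^2\rho_X(g>2^{j-1}y)\le\frac{16}3.$$
By (3) and Cauchy–Schwarz again, on $\mathcal A$ we have $\Phi(\nu)\le4y+3\chi+\Psi$, where
$$\chi^2=\sum_{j<J}\chi_j^2,\qquad\Psi=\int G\,1\{G>2^Jy\}d\nu_X.$$
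Here $E\Psi\le N/(2^Jy)$. Markov's inequality yields
$$\mathbb P(\mathcal A,\ \Phi>8y)\le y^{-2}E\chi^2+y^{-1}E\Psi.$$

*Step 4: two choices of $J$.* With $J=\lceil\log_2(2+Nu^{-d})\rceil$, the right side is $O(y^{-2}u^d\log(e+Nu^{-d}))$.

Alternatively, take the least $J\ge0$ with $2^Jy\ge\Lambda$, so that $\Psi=0$. For $j<J$ we have $h_j<1/2$, and hence $|\mathcal Q_j|\lesssim u^d(2^jt)^{-d}$. Then (4) gives $E\chi^2\lesssim u^d\log(e+1/t)$.

Together, these choices give
$$\mathbb P(\mathcal A,\ \Phi>8y)\lesssim y^{-2}u^d\log(e+\min\{Nu^{-d},1/t\}).\tag{5}$$
This also holds for $y>\Lambda t$, where the left side vanishes.

*Step 5: integration.* Put $u_0=(w/\ell)^{1/(d+2)}$ and $y_0=\Lambda t/u_0$. Since $u_0\le\sqrt w\le\Lambda t$, we have $y_0\ge1$. Integrating (5) against $y\,dy$ over $[y_0,\infty)$ gives
$$E[\Phi^21_{\mathcal A}]\lesssim Py_0^2+u_0^d\log(e+\min\{Nu_0^{-d},1/t\})\le wu_0^{-2}+2u_0^d\ell=3w^{\alpha_d}\ell^{1-\alpha_d}.\qquad\square$$

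From now on in this section $p\ne2$. Set $\iota=0$ if $p<2$ and $\iota=1-\alpha_d$ if $p>2$, and define
$$V(w)=\min\{w,\ N,\ w^{\alpha_d}\log^\iota(e+Nw^{-\alpha_d})\}.$$

**Lemma B.4.** *Let $\nu$ be a random probability measure with $\|W_1(\nu,\rho)\|_{L^p}\le t$.*

*(a) If $E\nu=\rho$, then $E\Phi(\nu)^2\lesssim V(\Lambda^2t^{\bar p})$.*

*(b) If $p=\infty$ and $W_1(E\nu,\rho)\le t'$, then $E\Phi(\nu)^2\lesssim V(\Lambda^2t^2)+\Lambda^2tt'$.*

*Proof.* (a) Write $W=W_1(\nu,\rho)$ and $w=\Lambda^2t^{\bar p}$. The bound $N$ is Jensen's inequality. The bound $w$ follows from $\Phi\le2\Lambda W$ and $W\le\operatorname{diam}\mathcal Z$. For the third bound, we apply Lemma B.3 on dyadic ranges of $W$.

If $p<2$, use the events $\{t_i/2<W\le t_i\}$ with $t_i=2^{-i}\operatorname{diam}\mathcal Z$, $i\ge0$. Their probabilities are at most $(2t/t_i)^p$, so their parameters satisfy $w_i\lesssim2^{-i(2-p)}w$. Their total contribution is $O(\sum_iw_i^{\alpha_d}(1+i))=O(w^{\alpha_d})$.

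If $2<p<\infty$, use $\{W\le t\}$ and, for $i\ge1$, the event $\{2^{i-1}t<W\le2^it\}$ with $P=2^{-(i-1)p}$. Then $w_i\asymp2^{-i(p-2)}w$ and
$$\log(e+Nw_i^{-\alpha_d})\lesssim(1+i)\log(e+Nw^{-\alpha_d}).$$
The resulting series converges. If $p=\infty$, the event $\{W\le t\}$ suffices.

(b) Let $\Pi$ be the Markov kernel of an optimal coupling from $E\nu$ to $\rho$. Put $\nu'=\nu\Pi$ and $D=\iint\|z-z'\|\Pi(z,dz')\nu(dz)$. Then $E\nu'=\rho$, $W_1(\nu,\nu')\le D$ and $ED\le t'$.

On $\{D>t\}$ we have $\Phi(\nu)^2\le4\Lambda^2t^2\le4\Lambda^2tD$. On $\{D\le t\}$ we have $W_1(\nu',\rho)\le2t$ and $\Phi(\nu)^2\le2\Phi(\nu')^2+8\Lambda^2tD$. Apply Lemma B.3 to $\nu'$ on this last event, with $P=1$. □

Let $\mathcal D_m=\{1,2,4,\dots\}\cap[1,m]$ and $w_k=\Lambda^2\bar\tau(k)^{\bar p}$. Define
$$\Sigma_m=\sqrt N+\sum_{k\in\mathcal D_m}\sqrt{kV(w_k)},\qquad\Gamma_m=\Big(1+\sum_{k\in\mathcal D_m}\sqrt{k\bar\tau(k)}\Big)^2.$$
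The next proof uses the mixingale decomposition (McLeish, 1975) in dyadic form (cf. Peligrad et al., 2007), and the John–Nirenberg stopping argument (Garsia, 1973).

**Lemma B.5.** *Suppose $\tau_p\le\bar\tau$.*

*(a) $E\,\mathcal E(\epsilon)\lesssim\Sigma_n/\sqrt n$.*

*(b) If $p<2$ and $1\le m\le n$, then*
$$E\,\mathcal E(\epsilon)\lesssim\frac{\Sigma_m}{\sqrt n}+\Lambda\sum_{k\in\mathcal D_n,\ k>m}(k/n)^{1-1/p}\bar\tau(k).$$

*(c) If $p=\infty$ and $B\le n$ is a positive integer, then with probability at least $1-2^{-B}$,*
$$\mathcal E(\epsilon)\lesssim\Sigma_n\sqrt{B/n}+B\Lambda\Gamma_{\lceil n/B\rceil}/n.$$

*Proof.* Fix $i_0\ge0$. Write $\xi_i=\xi(Z_i)$ and $E_j=E[\,\cdot\mid\mathcal F_{\max\{j,i_0\}}]$. For $i_0<i\le i_0+l$,
$$\xi_i=(\xi_i-E_{i-1}\xi_i)+\sum_{k\in\mathcal D_l}\Delta_{i,k}+E_{i_0}\xi_i,\qquad\Delta_{i,k}=E_{i-k}\xi_i-E_{i-2k}\xi_i.\tag{6}$$
The terms $\xi_i-E_{i-1}\xi_i$ are martingale differences. So are the $\Delta_{i,k}$ along each residue class of $i$ modulo $k$, and they vanish for $i\le i_0+k$. With $\nu_{i,k}=\mathrm{Law}(Z_i\mid\mathcal F_{i-k})$, it follows that
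$$E_{i_0}\Big\|\sum_i\Delta_{i,k}\Big\|^2\le k\sum_iE_{i_0}\|\Delta_{i,k}\|^2\le k\sum_{i>i_0+k}E_{i_0}\Phi(\nu_{i,k})^2.\tag{7}$$

(a) Take $i_0=0$ and $l=n$. The last term of (6) vanishes. The sum of the first terms has second moment at most $nN$. Lemma B.4(a) bounds (7) by $CnkV(w_k)$. Take square roots and sum over $k$.

(b) Treat $k\le m$ as in (a). For $k>m$, use $\|\Delta_{i,k}\|_{L^p}\le4\Lambda\bar\tau(k)$ and apply Lemma D.3 to each residue class. This gives $\|\sum_i\Delta_{i,k}\|_{L^p}\lesssim k(n/k)^{1/p}\Lambda\bar\tau(k)$.

(c) Given $\mathcal F_{i_0}$, the law of $Z_i$ is almost surely within $\bar\tau(i-i_0)$ of $\rho$. Hence
$$\|E_{i_0}\xi_i\|\le2\Lambda\bar\tau(i-i_0),\qquad E_{i_0}\|\xi_i\|^2\le N+8\Lambda^2\bar\tau(i-i_0).$$
Since $\bar\tau$ decreases, $\sum_{j\le l}\bar\tau(j)\le\Gamma_l$. Lemma B.4(b), applied conditionally on $\mathcal F_{i_0}$, bounds (7) by $Ck\big(lV(w_k)+\Lambda^2\bar\tau(k)\Gamma_l\big)$. Thus for all $i_0$ and all $l\le m:=\lceil n/B\rceil$, almost surely,
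$$E_{i_0}\Big\|\sum_{i=i_0+1}^{i_0+l}\xi_i\Big\|\le A:=C(\sqrt m\,\Sigma_m+\Lambda\Gamma_m).\tag{8}$$
We take $C\ge2$, so that $\|\xi_i\|\le A$.

Consider a block of length at most $m$ starting after time $i_0$, with partial sums $S_i$ and total $S$. Splitting by the value of a stopping time $\sigma$ in the block, (8) gives $E[\|S-S_\sigma\|\mid\mathcal F_\sigma]\le A$. Hence $E[\|S_{\sigma'}-S_\sigma\|\mid\mathcal F_\sigma]\le2A$ for stopping times $\sigma\le\sigma'$ in the block.

When $\|S_i\|$ first reaches $5jA$, it is at most $(5j+1)A$. Reaching $5(j+1)A$ then requires a further displacement of at least $4A$, which has conditional probability at most $1/2$. So $\mathbb P(\|S\|\ge5jA\mid\mathcal F_{i_0})\le2^{-j}$, and
$$E_{i_0}(4/3)^{\|S\|/(5A)}\le\sum_{j\ge1}(2/3)^j=2.$$
Split $\{1,\dots,n\}$ into at most $B$ such blocks and condition successively. Markov's inequality gives
$$\mathbb P\big(n\mathcal E(\epsilon)\ge25BA\big)\le2^B(3/4)^{5B}\le2^{-B}.$$
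The claim follows from $m\le2n/B$. □

## C. Proofs of the Main Results

### C.1. To bound the error of KRR-RF

*Proof of Theorem 4.1.* In the exponential case with $p=2$, replace $p$ by $1$. For large $n$ we have $1/n\le\lambda_n\le\lambda\le1$.

Condition on features that satisfy Lemma B.2. The functions $y-\bar f(x)$ and $\phi_M(x)$ then have bounded sup norms and Lipschitz constants. After dividing them by a constant, (2) holds with
$$\Lambda=C\lambda_n^{-1/2},\qquad N=C\lambda_n^{-\alpha}.$$

*Step 1: the mean.* We show that $E\,\mathcal E(\epsilon)\lesssim\lambda_n^r$. Under polynomial decay, $(w_k)_{k\in\mathcal D_n}$ is a geometric sequence and
$$kV(w_k)\asymp\lambda_n^{-q}w_k^{-q}V(w_k).$$

**Case 1: $q<\alpha_d$.** Put $w_*=N^{1/\alpha_d}$. Use the bound $N$ for $w_k\ge w_*$, and the third bound in $V$ for $w_k<w_*$. The terms decay geometrically on both sides of $w_*$. Thus
$$\Sigma_n^2\lesssim N+\lambda_n^{-q}N^{1-q/\alpha_d}\lesssim\lambda_n^{2r-s_4}=n\lambda_n^{2r}.$$

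**Case 2: $\alpha_d<q<1$.** Put $w_*=\log(e+N)$ if $p>2$, and $w_*=1$ if $p<2$. Use $V(w)\le w$ below $w_*$, and $V(w)\le w^{\alpha_d}w_*^{1-\alpha_d}$ above it. The terms again decay geometrically on both sides. Thus
$$\Sigma_n^2\lesssim N+\lambda_n^{-q}w_*^{1-q}\lesssim\lambda_n^{-q}\ell_n=n\lambda_n^{2r}.$$

**Case 3: $q>1$.** The bound $V(w)\le w$ gives $\Sigma_m^2\lesssim m^{1-1/q}/\lambda_n$. If $p>2$, this reads $\Sigma_n^2\lesssim n^{1-2\gamma}/\lambda_n=n\lambda_n^{2r}$.

If $p<2$, apply Lemma B.5(b) with $m=\lfloor n^{q/(1+q)}\rfloor$. Its first term is $O(\Lambda n^{-1/(1+q)})$. Since $\gamma\ne1-1/p$, its geometric sum is bounded by a constant times the values at $k=m$ and $k=n$. Therefore
$$E\,\mathcal E(\epsilon)\lesssim\Lambda\big(n^{-1/(1+q)}+n^{-\gamma}\big)\lesssim\lambda_n^r.$$

**Case 4: exponential decay.** For $k\ge C(\log n)^{1/\gamma_0}$ we have $w_k\lesssim\exp(-(b_1k)^{\gamma_0}/2)$. Using $V\le N$ for smaller $k$ gives $\Sigma_n^2\lesssim N(\log n)^{1/\gamma_0}$. If $\alpha=\alpha_d$, replace $\bar\tau$ by a polynomial majorant with $q<\alpha_d$. Case 1 then gives $\Sigma_n^2\lesssim N$. Either way, $\Sigma_n^2\lesssim n\lambda_n^{2r}$.

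Lemma B.5(a) now completes Step 1.

*Step 2: the tails.* We claim that, with conditional probability at least $1-\delta/2$,
$$\mathcal E_1^2+\mathcal E_2^2\lesssim\Theta_\delta\lambda_n^{2r}.\tag{9}$$
For $p<\infty$ this is Markov's inequality. For $p=\infty$, use Lemma B.5(c) with $B=\lceil\log_2(4/\delta)\rceil$. Its first term is $O(\sqrt B\lambda_n^r)$ by Step 1. It remains to check that
$$B\Gamma_{\lceil n/B\rceil}/n\lesssim\sqrt B\,\lambda_n^{r+1/2}\quad\text{for }n\ge n_0(\delta).$$

- If $\gamma<1/2$, then $\Gamma_m\lesssim m^{1-\gamma}$. The left side is $O((B/n)^\gamma)$, and $n^{-\gamma}=\lambda_n^{r+1/2}$.
- If $\gamma>1/2$, then $\Gamma_n/n\lesssim n^{-\min\{\gamma,1\}}\log^2n=o(n^{-1/(1+q)})$. Also $n^{-1/(1+q)}\le\lambda_n^{r+1/2}$, because $s\ge s_2$.
- Under exponential decay, $\Gamma_n=O(1)$ and $n\lambda_n^{r+1/2}\ge n\lambda_n^{2r}\to\infty$.

*Step 3: conclusion.* By (9) and the choice of $\lambda$, we have $\mathcal E_2^2/\lambda\lesssim1$ for $n\ge n_0(\delta)$. Moreover $\lambda^{2r}\le\Theta_\delta\lambda_n^{2r}$. Lemmas A.1 and B.2 finish the proof. □

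If $r=1/2$ and $\lambda=\lambda_n$, then (9) gives $\mathcal E_2^2/\lambda\lesssim\Theta_\delta$ instead. This proves the variant with $\Theta_\delta^3$.

### C.2. To bound the error of every estimator from below

We use Assouad's method (Tsybakov, 2009). Holding a hidden variable fixed on blocks is a familiar way to limit information; see, for example, Brock & Nagler (2026). Here the hidden variable moves the inputs, in a direction set by the label. This changes the regression function at a small transport cost. Write $\lambda=\lambda_n$.

**Configurations.** A configuration consists of:

- a block length $k$;
- a step function $\mathbf c:[0,1)\to\mathbb R^d$, whose finitely many values are called centers;
- a finite set $J$ and, for each $j\in J$, a probability $P_j$, an interval $I_j\subset[0,1)$ of length $m_j$, a vector $\mathbf v_j$ and a radius $\varrho_j$.

We require $P_*=\sum_jP_j\le1$. Put $S_j^\pm=\mathbf c(I_j)\pm\mathbf v_j$. The balls of radius $\varrho_j$ around the points of $S_j^\pm$, over all $j$ and both signs, must be disjoint and contain no center.

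If $J=\{1\}$ and $\mathbf c=0$, we also allow a background interval $I_0$ of length $m_0$, disjoint from $I_1$. Otherwise $m_0=0$. Put
$$z_j=P_jm_j+m_0,\qquad t=\max_jm_j\|\mathbf v_j\|.$$

**Lemma C.1.** *For all large $n$ there is a configuration, contained in a ball of radius $C$, such that:*

*(a) $|J|\le\lambda^{-\alpha}$, and $z_j\varrho_j^2$ does not depend on $j$ and is $\asymp\lambda$;*

*(b) $1\le k\le n$, $\;tP_*^{1/p}\lesssim\bar\tau(k)$, and $nP_j\gtrsim k$ for all $j$;*

*(c) $(k/n)\sum_jP_jm_j^2/z_j\asymp\lambda^{2r}$.*

*Proof.* Let $\mathbf e$ be a unit vector.

**The regimes $s_1$ and $s_2$.** Take $J=\{1\}$, $\mathbf c=0$, $\mathbf v_1=2\mathbf e$, $\varrho_1=1$ and $m_0=\lambda$.

If $s=s_1$, take $P_1=1$, $m_1=\lambda^{r+1/2}=n^{-\gamma}$ and $k=n$.

The regime $s_2$ is needed only for $p<2$. There take $m_1=1/2$, $P_1=\lambda^{r+1/2}=n^{-1/(1+q)}$ and $k=\lfloor nP_1\rfloor=\lfloor P_1^{-q}\rfloor$.

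In both cases $z_1\asymp\lambda$ and $tP_*^{1/p}\lesssim k^{-\gamma}$. The quantity in (c) is $\asymp\lambda^{2r+1}/\lambda$.

**The regimes $s_3$ and $s_4$, with $\ell_n=1$.** Take $u=1$ for $s_3$, and $u=\lfloor\lambda^{-\alpha/d}\rfloor$ for $s_4$. Then $\lambda u^{d+2}\le1$. Choose $P_*$ and $\varrho$ with $P_*\varrho^2=\lambda u^{d+2}$, taking $\varrho=1$ if $p<2$ and $P_*=1$ if $p\ge2$. Set $\mathbf c=0$ and
$$J=\{1,\dots,u\}^d,\quad m_j=1,\quad P_j=P_*u^{-d},\quad\varrho_j=\varrho/u,\quad\mathbf v_j=3\varrho_j\,j,\quad k=\lfloor(\lambda u^{d+2})^{-q}\rfloor.$$
Then $z_j\varrho_j^2=\lambda$ and $tP_*^{1/p}\lesssim(\lambda u^{d+2})^{1/\bar p}\le k^{-\gamma}$. The quantity in (c) is $ku^d/n\asymp\lambda^{2r}$. Finally $nP_j/k\asymp P_*\lambda^{-2r}\ge1$, since $P_*\ge\lambda$.

**Exponential decay.** Use the last configuration with $u=\lfloor\lambda^{-\alpha/d}\rfloor$ and $P_*=1$, changing only $k$. If $\alpha=\alpha_d$, take $k=1$. Otherwise $t\lesssim\lambda^{(1-\alpha/\alpha_d)/2}$ decays as a power of $n$. So $k=\lfloor c(\log n)^{1/\gamma_0}\rfloor$ satisfies $t\lesssim\bar\tau(k)$ for small $c$. In both cases $ku^d/n\asymp\lambda^{2r}$.

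**The regime $s_3$, with $\ell_n=(\log n)^{1-q}$.** Put $H=\lfloor(\alpha/8)\log_2(1/\lambda)\rfloor$ and $\varrho=\sqrt{H\lambda}$. Take
$$\mathbf c(\upsilon)=11\cdot2^H\varrho\lfloor2^H\upsilon\rfloor\mathbf e,\qquad k=\lfloor(H\lambda)^{-q}\rfloor.$$
Let the $I_j$ be all dyadic intervals of length $2^{-l}$, for $1\le l\le H$. For an interval of length $2^{-l}$, set
$$P_j=2^{-l}/H,\qquad\varrho_j=2^l\varrho,\qquad\mathbf v_j=4\varrho_j\mathbf e.$$
The balls are disjoint, and the diameter is $O(4^H\varrho)=o(1)$. We have $|J|<2^{H+1}\le\lambda^{-\alpha}$, $z_j\varrho_j^2=\lambda$, $P_*=1$ and $t=4\varrho\le4k^{-\gamma}$. The quantity in (c) is $Hk/n\asymp\lambda^{2r}$. Finally $nP_j/k\gtrsim2^{-H}\lambda^{-2r}\ge1$. □

*Proof of Theorem 4.2.* Take the configuration of Lemma C.1. Put $\vartheta_j^2=c'k/(nP_j)$, where the constant $c'\le1/24$ is small enough that every $\vartheta_j\le1/2$.

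*Step 1: the processes.* Fix $\eta\in\{\pm1\}^J$. Cut time into blocks of length $k$, with a uniformly random phase. Independently, each block is idle with probability $1-P_*$, and has state $(j,\sigma)\in J\times\{\pm1\}$ with probability $P_j(1+\sigma\eta_j\vartheta_j)/2$.

At each time draw, independently of everything else, a uniform sign $Y$ and a uniform $\upsilon\in[0,1)$. Define $X$ as follows.

- If the block has state $(j,\sigma)$ and $\upsilon\in I_j$, then $X=\mathbf c(\upsilon)+\sigma Y\mathbf v_j$.
- If $\upsilon\in I_0$, then $X=\pm\mathbf v_1$ with a fresh uniform sign.
- Otherwise $X=\mathbf c(\upsilon)$.

The process is stationary. The sign $\sigma Y$ is uniform given the state, so $\rho_X$ does not depend on $\eta$, and $\rho_X(S_j^\pm)=z_j/2$. The regression function is
$$f_\eta=\sum_j\eta_jf_j,\qquad f_j=\frac{\vartheta_jP_jm_j}{z_j}\big(1_{S_j^+}-1_{S_j^-}\big).$$
By (c), $\sum_j\|f_j\|_\rho^2\asymp\lambda^{2r}$.

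*Step 2: mixing.* Times at lag $l\ge k$ lie in different blocks, so $\tau_p(l)=0$. The law of one observation in any active state is within $W_1$-distance $t$ of its law in the idle state. Hence $\rho$ is within $tP_*$ of the idle law. Convexity of $W_1$ and conditional Jensen give, for $l<k$,
$$\tau_p(l)\le t(P_*^{1/p}+P_*)\lesssim\bar\tau(k)\le\bar\tau(l).$$

*Step 3: the features.* The function $h(x)=\frac12(1-\|x\|^2)_+^2$ is $C^1$ and 1-Lipschitz. Put
$$h_j^\pm(x)=\sum_{x'\in S_j^\pm}\varrho_jh\Big(\frac{x-x'}{\varrho_j}\Big),\qquad\psi(x,\omega)=\sum_{j,\pm}\omega_j^\pm h_j^\pm(x),$$
where the $\omega_j^\pm$ are independent uniform signs. The $h_j^\pm$ have disjoint supports. So $\psi$ is 1-Lipschitz, and $L_K$ has the single nonzero eigenvalue $\mu=z_j\varrho_j^2/8\asymp\lambda$, with multiplicity $2|J|$. Each $f_\eta$ is a corresponding eigenfunction. For every $\lambda'>0$,
$$\mathcal N_\infty(\lambda')=\mathcal N(\lambda')=\frac{2|J|\mu}{\mu+\lambda'}\le2|J|\mu^\alpha(\lambda')^{-\alpha}.\tag{10}$$

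Let $x_0$ be an interior point of $\mathcal X$. Replace $(X,Y)$ by $(x_0+aX,a'Y)$, where $0<a'\le a$, and replace $\psi(x,\omega)$ by $a^2\psi((x-x_0)/a,\omega)$. This multiplies $\tau_p$ and the feature gradients by at most $a$. It multiplies $\mu$ by $a^4$ and $f_\eta$ by $a'$.

For a small constant $a$, the data lie in $\mathcal Z$, $|\psi|\le\kappa$, $\tau_p\le\bar\tau$, Assumption 2.3 holds, and $\mu\le\lambda$. Then (10) gives Assumptions 2.1 and 2.4. A small constant $a'$ gives $\mu^{-r}\|f_\eta\|_\rho\le R$, which is Assumption 2.2. Thus every $\eta$ defines a member of $\mathfrak P$, and still $F:=\sum_j\|f_j\|_\rho^2\ge c\lambda^{2r}$.

*Step 4: testing.* The sample is a function of at most $3n/k$ block states and of randomness whose law does not involve $\eta$. If $\eta$ and $\eta'$ differ only at $j$, the Kullback–Leibler divergence between the two sample laws is therefore at most
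$$\frac{3n}kP_j\vartheta_j\log\frac{1+\vartheta_j}{1-\vartheta_j}\le\frac{12n}kP_j\vartheta_j^2\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\eta$, any estimate of $\eta_j$ thus errs with probability at least $1/4$.

Take $\widehat\eta_j=\operatorname{sign}\langle\widehat f_n,f_j\rangle_\rho$, with ties resolved as $+1$. Bessel's inequality gives
$$\|\widehat f_n-f_\eta\|_\rho^2\ge\sum_j\|f_j\|_\rho^2\,1\{\widehat\eta_j\ne\eta_j\}.$$
The right side is at most $F$ and has mean at least $F/4$. It is therefore at least $F/8$ with probability at least $1/8$ under the prior, and hence for some $\eta$. □

### C.3. The proof for a single process

*Proof of Corollary 4.3.* Choose disjoint balls $\mathcal B_1,\mathcal B_2,\dots$ in $\mathcal X$. Place in $\mathcal B_m$ the construction above for a sample size $n_m$, with scaling factors $a'_m\le a_m\le2^{-m}$. Run these processes independently. At each time, independently, observe the $m$-th process with probability $2^{-m}$. Let $\psi$ be the sum of the individual features, with independent signs. This series converges in $C^1$.

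Convexity of $W_1$ and Minkowski's inequality give $\tau_p\le\sum_m2^{-m}\bar\tau=\bar\tau$. The $m$-th eigenvalue becomes $2^{-m}\mu_m$. Choose the $a_m$ so small that the requirements of Step 3 hold and
$$\sum_m|J_m|(2^{-m}\mu_m)^\alpha\le1.$$
This is possible because $\alpha>0$. Summing (10) then gives Assumptions 2.1 and 2.4. Next choose $a'_m$ so that the $m$-th component contributes at most $2^{-m}R^2$ to $\|g\|_\rho^2$.

By Lemma C.1, these choices can be made independently of $n_m$. Every choice $\eta$ of all the signs now defines a member of $\mathfrak P$.

Under the uniform prior on $\eta$, Step 4 applies to the $m$-th component. The squared error at sample size $n_m$ is at least $c_m\lambda_{n_m}^{2r}$ with probability at least $1/8$, where $c_m>0$ does not depend on $n_m$. Choose $n_m$ increasing with $\varepsilon_{n_m}\le c_m$.

Let $Q_m(\eta)$ be the probability of this event given $\eta$. The reverse Fatou lemma gives $E\limsup_mQ_m(\eta)\ge1/8$. Hence some $\eta$ has $\limsup_mQ_m(\eta)\ge1/8$. □

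## D. Auxiliary Lemmas

All Hilbert spaces below are separable, and $C$ is universal.

**Lemma D.1** (Bernstein inequalities). *Each of the following holds with probability at least $1-\delta$.*

*(a) (Pinelis, 1994.) Let $A_j$ be i.i.d. Hilbert-valued variables with $\|A_j\|\le b$ and $E\|A_j\|^2\le\sigma^2$. With $\ell=\log(2/\delta)$,*
$$\Big\|\frac1M\sum_{j\le M}A_j-EA_1\Big\|\le C\Big(\frac{b\ell}M+\sigma\sqrt{\frac\ell M}\Big).$$

*(b) (Tropp, 2015, Theorem 7.3.1; Minsker, 2017.) Let $A_j$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with operator norm at most $b$. Suppose $EA_j^2\preceq S$ for a nonzero trace-class $S$. Then the same bound holds in operator norm, with $\sigma^2=\|S\|$ and $\ell=\log(2\operatorname{Tr}S/(\|S\|\delta))$.*

**Lemma D.2** (Interpolation; see Rudi & Rosasco, 2017). *If $D$ is bounded, $A$ is bounded and positive, and $\theta\in[0,1]$, then $\|DA^\theta\|\le\|D\|^{1-\theta}\|DA\|^\theta$.*

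**Lemma D.3** (Burkholder–Davis–Gundy). *For Hilbert-valued martingale differences $\Delta_i$ and $1\le p\le2$,*
$$E\Big\|\sum_i\Delta_i\Big\|^p\le C\,E\Big(\sum_i\|\Delta_i\|^2\Big)^{p/2}\le C\sum_iE\|\Delta_i\|^p.$$
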